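# Power of One Sample Mean Tests in Distributed Frameworks with Replicated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divide and conquer test of a $p$-dimensional mean vector, based on one scalar from each of $k$ machines, has efficiency $1/\sqrt k$ relative to the centralized test. This figure presumes that each observation is stored once. We ask how much power can be recovered when there are $r$ copies on average, and where the copies should be placed. For normal data, fixed $k$ and $n,p\to\infty$, we find the exact asymptotic power envelope of all interactive protocols that use $o(p)$ bits. The best efficiency is $\sqrt c$, where $c$ is the proportion of pairs of observations that share a machine. One scalar per machine attains it if the covariance matrix is spherical, or if it is arbitrary and unknown and $p=o(n)$. The envelope extends to growing $k$ under an explicit bound on the number of bits. For equally loaded machines and $r>1$, we show that $c\le r^2/k-r(r-1)^2/\{k(k-1)\}$, with equality exactly when the copies are placed on a Steiner system. In particular, in the setting above, $q^2+q+1$ machines with $q+1$ copies can reach the centralized power if and only if a projective plane of order $q$ exists.

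**Key words:** mean test, divide and conquer, replicated storage, power envelope, Steiner system.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. from $N_p(\mu,\Sigma)$ and stored on $k$ machines. We consider the problem
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0,$$
and measure the signal by $\Delta=\mu^\top\Sigma^{-1}\mu$. When $\Sigma$ is known and $p\to\infty$, the centralized chi-square test of level $\alpha$ has power $\Phi(n\Delta/\sqrt{2p}-z_{1-\alpha})+o(1)$. We say that a test has *efficiency* $\mathcal E$ if its power is $\Phi(\mathcal E n\Delta/\sqrt{2p}-z_{1-\alpha})+o(1)$. It then matches a centralized test with $\mathcal En$ observations.

Du and Zhao (2021) let each machine report either its Hotelling statistic or the spatial sign statistic of Wang et al. (2015), and summed the reports. They found the efficiency $1/\sqrt k$ and interpreted it as a tradeoff between communication and power.

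Lower bounds for general tests have been developed by Acharya et al. (2020) and Szabó et al. (2022, 2023a). For $\Sigma=I_p$, shared randomness and one message of $b$ bits per machine, Szabó et al. (2023a) showed that the detection boundary is
$$n\Delta\asymp\sqrt p\,\min\{\sqrt k,\sqrt{p/\min(b,p)}\}.$$
Szabó et al. (2023b) treated real-valued reports. Canonne and Nimitt (2026) allowed unequal samples, unequal messages and limited shared randomness. These results determine rates up to constants, and they assume that the machines hold disjoint samples.

Distributed file systems, however, commonly keep several copies of each record. The spatial sign statistic suggests why this may matter. It is a sum over pairs of observations, and its distributed version retains the fraction $1/k$ of pairs that lie on one machine. Copies bring more pairs together. But a general protocol is not confined to such sums. Machines with common data send dependent messages, and overlapping views are known to save a great deal of communication in other problems (Grolmusz, 1994). Thus we ask what the largest power is under a given placement of the copies, and which placement is best. A fixed number of copies is expected to change the boundary only by a constant factor, so an answer requires exact constants.

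We show that a protocol with few bits behaves, in total variation, as if the signal were absent from every pair of observations that share no machine (Theorem 2). This gives the exact power envelope for normal data, with arbitrary interaction, under a bound on the bits that reads $o(p)$ when $k$ is fixed. Reweighted forms of the two statistics of Du and Zhao attain the envelope, one for spherical $\Sigma$ and the other for unknown $\Sigma$ with $p$ small relative to the local sample size (Theorem 1). For fixed $k$, the range $o(p)$ cannot be enlarged (Proposition 1). Steiner systems are the best placements whenever they exist (Theorem 3). To our knowledge, the exact envelope is new even for disjoint samples, where it shows that $1/\sqrt k$ is optimal including its constant.

Several ingredients have precedents. Designs have long been used to select the pairs of an incomplete $U$-statistic (Blom, 1976; Lee, 1982). Projective planes minimize storage when all pairs must be compared on some machine (Füredi, 1990; Hall, Kelly and Tian, 2023; Hall, Horsley and Stinson, 2023). In those works the computation is pairwise by assumption, whereas here this is a conclusion. The two-party case of Lemma 1 is essentially an infinitesimal form of an inequality of Hadar et al. (2019), and it is related to the Gap-Hamming bound of Chakrabarti and Regev (2012). We also borrow from Hadar et al. the use of common randomness to move a correlation parameter. Conditional covariances and entropy were used for one-round inner product estimation by Ordentlich and Polyanskiy (2024).

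Section 2 introduces the tests and derives the envelope. Section 3 optimizes the placement. Section 4 gives numerical values, Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2 One Sample Mean Test with Replicated Data

### 2.1 Layouts and protocols

A *layout* consists of nonrandom sets $S_1,\dots,S_k$ with union $\{1,\dots,n\}$, each of size $s$. Machine $l$ stores $\{X_i:i\in S_l\}$, so the average number of copies is $r=ks/n$. Define
$$M_i=\{l:i\in S_l\},\qquad w_{ij}=|M_i\cap M_j|,\qquad K_{ij}=1\{w_{ij}\ge1\},\qquad c=\frac1{n^2}\sum_{i,j}K_{ij}.$$
We call $c$ the *coverage*. Every row of $K$ has at least $s$ ones, so $c\ge s/n\ge1/k$. Disjoint storage has $c=1/k$.

A *$B$-bit protocol* uses a random element $\omega$ that is independent of the data and known to everyone. At each of $B$ steps, one machine broadcasts a bit. The speaker is determined by $\omega$ and the earlier bits. The bit is determined by these and the speaker's data. A test is a function of $\omega$ and the transcript $Y\in\{0,1\}^B$. This includes private randomization and one-round transmission to a hub.

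Observations with the same set $M_i$ form a *chunk*. Two distinct chunks are *adjacent* if they share a machine. Let $N$ be the number of chunks, and let $d$ be the largest number of chunks adjacent to any one chunk. Put
$$\Lambda=\min\Big\{\frac1n\sum_{i=1}^n2^{|M_i|},\ \ \sqrt N,\ \ 15(d+1)^{3/2}\sqrt{s/n}\Big\}.$$
All quantities may depend on $n$. We use the following conditions.

- **(A1)** $s\to\infty$, $cp\to\infty$, and $h_n:=n\Delta\sqrt{c/(2p)}\to h\in(0,\infty)$.
- **(A2)** $\Lambda^2B=o(cp)$.

Condition (A1) specifies the local alternatives. Condition (A2) holds in each of the following cases.

- (a) $k$ is fixed and $B=o(p)$, for any layout.
- (b) $d$ is bounded and $B=o(p)$, for any $k$. Disjoint storage has $d=0$.
- (c) $\max_i|M_i|$ is bounded and $B=o(p/k)$.
- (d) $B=o(cp/N)$, for any number of copies.

### 2.2 Extending the spatial sign and Hotelling statistics

For $i,j\in S_l$, machine $l$ computes one of two kernels:
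$$\text{(S)}\quad\kappa^l_{ij}=\frac{p\,X_i^\top X_j}{\|X_i\|\|X_j\|},\qquad\qquad\text{(H)}\quad\kappa^l_{ij}=s\,X_i^\top\Big(\sum_{m\in S_l}X_mX_m^\top\Big)^{-1}X_j.$$
Kernel (S) is the spatial sign kernel. Kernel (H) is affine equivariant in the sense that it is unchanged by nonsingular linear maps of the data. Its sum over $i\ne j$ equals $s^2T_l^2/(s-1+T_l^2)-sp$, where $T_l^2$ is the local Hotelling statistic.

Let $A\neq0$ be a nonrandom symmetric $n\times n$ matrix with $A_{ij}=0$ whenever $i=j$ or $w_{ij}=0$. Machine $l$ reports the scalar $V_l$, and the hub forms $V$, where
$$V_l=\frac{2}{\sqrt{2p}\,\|A\|_F}\sum_{i,j\in S_l,\ i<j}\frac{A_{ij}}{w_{ij}}\kappa^l_{ij},\qquad V=\sum_{l=1}^kV_l.$$
The test rejects when $V>z_{1-\alpha}$.

To send finitely many bits, machine $l$ rounds $V_l$ to the nearest multiple of $1/(kp)$ if $|V_l|\le p$, and sends an overflow symbol otherwise. Let $\widetilde V$ be the sum of the rounded values, with overflows counted as zero. This takes $O(k\log(kp))$ bits in total.

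**Theorem 1.** *Use kernel (S) with $\Sigma=\sigma^2I_p$ and $\sigma$ unknown, or kernel (H) with $\Sigma$ positive definite and unknown and $p=o(s)$. Assume (A1), and assume (A2) with $B=k\log(kp)$. Let $\mathcal E_A=\sum_{i,j}A_{ij}/(n\|A\|_F)$. Then $V\xrightarrow{d}N(0,1)$ under $H_0$, and under $H_1$,*
$$V-\mathcal E_A\frac{n\Delta}{\sqrt{2p}}\xrightarrow{d}N(0,1).$$
*The same holds for $\widetilde V$.*

The choice $A=K-I_n$ counts each covered pair once. It gives
$$\mathcal E_A=\sqrt{c-1/n}=\sqrt c\,(1+o(1)).$$
Simply summing the local statistics, as for disjoint storage, corresponds to $A_{ij}=w_{ij}$ for $i\ne j$. Section 4 shows that this can be noticeably worse.

### 2.3 The power of an arbitrary distributed test

For upper bounds on power we may reveal $\Sigma$ to all machines, and hence take $\Sigma=I_p$. Let $X$ be the $n\times p$ data matrix. Let $\bar P_\Delta$ be its law when $\mu$ is uniform on the sphere $\|\mu\|^2=\Delta$. Let $Q_\Gamma$ be the law under which the columns of $X$ are i.i.d. $N_n(0,\Gamma)$, so that the null law is $Q_I$.

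**Theorem 2.** *Consider any layout and any $B$-bit protocol, and put $\tau=\Delta/p$.*

*(1) If $n\Delta\le p/2$, the laws of $(Y,\omega)$ under $\bar P_\Delta$ and under $Q_{I+\tau K}$ are within total variation distance*
$$\frac{n\Delta}{p}\big(1+\Lambda\sqrt B\big).$$

*(2) Under (A1) and (A2), every test $\varphi(Y,\omega)$ of asymptotic level $\alpha$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{\|\mu\|^2=\Delta}E_\mu\varphi\ \le\ \limsup_{n\to\infty}E_{\bar P_\Delta}\varphi\ \le\ \Phi(h-z_{1-\alpha}).$$

To interpret part (1), let $J$ be the matrix of ones. The prior $\mu\sim N_p(0,\tau I_p)$ gives the law $Q_{I+\tau J}$, in which every two observations are slightly correlated. The theorem says that the protocol cannot notice if this correlation is deleted from all uncovered pairs.

Under the conditions of both theorems, the best efficiency is therefore exactly $\sqrt c$. Neither interaction nor knowledge of $\Sigma$ improves on one scalar per machine. The next result shows that some restriction like (A2) is needed.

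**Proposition 1.** *Let $k$ be fixed and $\Sigma=I_p$. Assume (A1) and $c\to c_0<1$. For every $\beta>0$, there is a protocol with at most $\beta p$ bits for large $n$ whose test has asymptotic level $\alpha$ and efficiency $\mathcal E$, where*
$$\mathcal E^2=c_0+\frac4{\pi^2}(1-c_0)\min(1,2^{-k}\beta)>c_0.$$

## 3 Optimal Placement of the Copies

Let $\nu$ be the empirical distribution of $M_1,\dots,M_n$. It is a distribution on the nonempty subsets of $\{1,\dots,k\}$ that contains each machine with probability $r/k$. Denote the class of all such distributions by $\mathcal D(k,r)$. For independent $M,M'\sim\nu$, the coverage is
$$c(\nu)=P(M\cap M'\ne\emptyset).$$
Storing additional observations never lowers the coverage. So there is no loss in assuming that all machines are filled to a common capacity.

A *Steiner system* $S(2,r,k)$ is a family of $r$-subsets of $\{1,\dots,k\}$, called lines, such that every two points lie on exactly one line. A projective plane of order $q\ge2$ is an $S(2,q+1,q^2+q+1)$. The corresponding layout splits the data into equal chunks, one for each line, and stores each chunk on the machines of its line.

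**Theorem 3.** *Let $1<r\le k$, where $r$ need not be an integer. Every $\nu\in\mathcal D(k,r)$ satisfies*
$$c(\nu)\le\frac{r^2}k-\frac{r(r-1)^2}{k(k-1)}.\tag{3.1}$$
*Equality holds if and only if $r$ is an integer and $\nu$ is uniform on the lines of a Steiner system $S(2,r,k)$.*

Let $c^*(k,r)$ be the maximum of $c(\nu)$ over the compact set $\mathcal D(k,r)$.

**Corollary 1.** *Fix $k$ and $1<r\le k$. Let $n,p\to\infty$ with $n\Delta/\sqrt{2p}\to\delta\in(0,\infty)$. Suppose that $\Sigma$ is spherical, or that $\Sigma$ is unknown and $p=o(n)$. Over all layouts with $ks/n\to r$ and all tests of asymptotic level $\alpha$ that use $o(p)$ bits, the largest limiting power guaranteed at signal $\Delta$ is*
$$\Phi\big(\delta\sqrt{c^*(k,r)}-z_{1-\alpha}\big).$$
*Moreover:*

*(1) The squared optimal efficiency $c^*(k,r)$ equals the right side of (3.1) if and only if an $S(2,r,k)$ exists.*

*(2) If $k=q^2+q+1$ with $q\ge2$ and $r\le q+1$, the centralized power is attainable if and only if $r=q+1$ and a projective plane of order $q$ exists.*

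For example, seven machines with three copies lose no power, and neither do 57 machines with eight copies. In contrast, 43 machines with seven copies must lose power, because there is no plane of order six (Bruck and Ryser, 1949).

More generally, $c^*(k,r)=1$ exactly when $r/k$ is at least the *data limit* for all-to-all comparison on $k$ machines, studied by Hall, Horsley and Stinson (2023). The combinatorial fact behind part (2) is known in that setting. What Corollary 1 adds is that, with $o(p)$ bits, a fully efficient test of the mean needs as much storage as comparing every pair of records directly.

For growing $k$, suppose that each observation has exactly $r$ copies, with $r$ fixed. By case (c) and Theorem 3, no protocol with $o(p/k)$ bits has efficiency above $r/\sqrt k$. Along Steiner layouts with $k^2\log p=o(p)$, the tests of Theorem 1 have efficiency $(1+o(1))r/\sqrt k$. To first order, $r$ well-placed copies are then worth as much as $r$ times as many independent observations in disjoint storage. Mirroring, in which groups of $r$ machines hold identical data, has $c=r/k$ and gains only the factor $\sqrt r$.

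## 4 Numerical Illustration

Table 1 evaluates the limiting efficiencies of Theorem 1. The entries come from formulas, and no simulation is involved.

The random layout uses all $r$-subsets of machines equally often, so $c=1-\binom{k-r}r/\binom kr$. On a Steiner layout, the plain sum of local statistics has
$$\mathcal E^2=\frac{(Ew)^2}{Ew^2}=\frac{r^2/k}{1+(r-1)^2/(k-1)},\qquad w=|M\cap M'|.$$

| $k$ | $r$ | One copy | Random layout, $A=K-I_n$ | Steiner layout, plain sum | Steiner layout, $A=K-I_n$ |
|---|---|---|---|---|---|
| 7 | 3 | 0.378 | 0.941 | 0.878 | 1 |
| 13 | 3 | 0.277 | 0.762 | 0.721 | 0.784 |
| 13 | 4 | 0.277 | 0.908 | 0.839 | 1 |
| 31 | 3 | 0.180 | 0.521 | 0.506 | 0.527 |
| 31 | 6 | 0.180 | 0.871 | 0.796 | 1 |

*Table 1. Limiting efficiencies. The last column is optimal in the sense of Corollary 1.*

Random placement is nearly optimal when $r^2$ is small relative to $k$. Near full efficiency, both the design and the weights matter. On large projective planes, the efficiency of the plain sum tends to $1/\sqrt2$.

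## 5 Discussion

For normal data and small communication, the power of a distributed mean test is determined by the proportion of pairs that share a machine. Three questions are left open.

1. For a bounded number of copies and growing $k$, our bound covers $o(p/k)$ bits in general, and $o(p)$ bits when $d$ is bounded. We do not know whether it extends to $o(p)$ bits for all such layouts.
2. If $\Sigma$ is unknown and $p/s$ does not vanish, Theorem 2 remains valid, but we do not claim that it is attained.
3. When no Steiner system exists, $c^*(k,r)$ is the value of a finite quadratic program for which we have no general formula.

## 6 Appendix

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For a nonzero symmetric $n\times n$ matrix $A$, let
$$W_A=\frac{\mathrm{Tr}(X^\top AX)-p\,\mathrm{Tr}(A)}{\sqrt{2p}\,\|A\|_F}.$$
Under $Q_I$, this is a standardized sum of $p$ i.i.d. Gaussian quadratic forms, each with kurtosis at most 15. Also,
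$$\mathrm{cov}(W_A,W_{A'})=\frac{\mathrm{Tr}(AA')}{\|A\|_F\|A'\|_F}.$$
By Lyapunov's theorem, any fixed number of these statistics are jointly asymptotically normal as $p\to\infty$, along subsequences on which the covariances converge.

### 6.1 Three lemmas

Call vectors $u_1,\dots,u_m\in\mathbb R^n$ *separated* if no $S_l$ meets the supports of two of them. Their supports are then disjoint.

**Lemma 1.** *Let $X\sim Q_I$, and let $Y$ be the transcript of a $B$-bit protocol. For separated $u_1,\dots,u_m$ and symmetric real weights $v_{ab}$,*
$$\Big\|E\Big[\sum_{a<b}v_{ab}\,u_a^\top XX^\top u_b\,\Big|\,Y,\omega\Big]\Big\|_2^2\le2B\log2\cdot\max_a\sum_{b\ne a}v_{ab}^2\|u_a\|^2\|u_b\|^2.$$

*Proof.* Discard zero vectors and rescale so that $\|u_a\|=1$. The vectors $\xi_a=X^\top u_a$ are independent $N_p(0,I_p)$. Put $F=\sum_{a<b}v_{ab}\xi_a^\top\xi_b$. By Jensen's inequality, it suffices to prove the bound conditionally on $\omega$ and on all observations outside the supports. We fix these.

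The event $\{Y=y\}$ is an intersection of $k$ events, the $l$-th of which depends only on the data of machine $l$. By separation, its indicator is a product of functions of the data on the individual supports. Hence $\xi_1,\dots,\xi_m$ are conditionally independent given $Y$.

Let $C_a$ be the conditional covariance matrix of $\xi_a$. It is positive definite, since the conditional law has a density. Expand $F$ around the conditional means. The linear terms and the individual bilinear terms are conditionally orthogonal, so
$$\mathrm{var}(F\mid Y)\ge\sum_{a<b}v_{ab}^2\,\mathrm{Tr}(C_aC_b)\ge\sum_{a<b}v_{ab}^2\,(p+\log\det C_a+\log\det C_b).$$
The second step applies $x\ge1+\log x$ to the positive eigenvalues of $C_aC_b$.

Let $I_a$ be the mutual information between $\xi_a$ and $Y$. The normal law maximizes entropy for a given covariance, so $-E\log\det C_a\le2I_a$. The independence of the $\xi_a$ gives $\sum_aI_a\le B\log2$. Finally, $EF=0$ and $\mathrm{var}(F)=p\sum_{a<b}v_{ab}^2$. Therefore
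$$E\{E(F\mid Y)^2\}=\mathrm{var}(F)-E\,\mathrm{var}(F\mid Y)\le2\sum_{a<b}v_{ab}^2(I_a+I_b)\le2B\log2\cdot\max_a\sum_{b\ne a}v_{ab}^2.\qquad\blacksquare$$

**Lemma 2.** *Let $U=\sum_{i<j,\ w_{ij}=0}X_i^\top X_j$. Under $Q_I$, every $B$-bit protocol satisfies*
$$\|E(U\mid Y,\omega)\|_2\le n\Lambda\sqrt{(B\log2)/2}\le0.6\,n\Lambda\sqrt B.$$

*Proof.* Put $\lambda=\sqrt{2B\log2}$. We give one representation of $U$ for each term in the definition of $\Lambda$. In each case we apply Lemma 1 and Minkowski's inequality.

(1) Let $L$ be a uniformly random subset of the machines. Define
$$u_i=2^{|M_i|}1\{M_i\subset L\},\qquad u_i'=2^{|M_i|}1\{M_i\cap L=\emptyset\}.$$
The vectors $u$ and $u'$ are separated. Also $E_L(u_iu_j')=1\{w_{ij}=0\}$ for all $i,j$, including $i=j$. Thus $2U=E_L(u^\top XX^\top u')$. Since $E_L\|u\|^2=E_L\|u'\|^2=\sum_i2^{|M_i|}$, we obtain
$$\|E(U\mid Y,\omega)\|_2\le\frac\lambda2E_L(\|u\|\|u'\|)\le\frac\lambda2\sum_i2^{|M_i|}.$$

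(2) Let $u_a$ be the indicator vector of chunk $a$, and let $n_a$ be its size. Let $u_a'$ indicate the observations that share no machine with this chunk. Each pair $u_a,u_a'$ is separated, and $2U=\sum_au_a^\top XX^\top u_a'$. Hence
$$\|E(U\mid Y,\omega)\|_2\le\frac\lambda2\sum_a\sqrt{n_an}\le\frac\lambda2\,n\sqrt N.$$

(3) Mark each chunk independently with probability $\theta=1/(d+1)$. Let $\mathcal I$ be the set of marked chunks that have no marked adjacent chunk. The vectors $u_a$, $a\in\mathcal I$, are separated. For distinct nonadjacent chunks,
$$\pi_{ab}:=P(a,b\in\mathcal I)\ge\theta^2(1-\theta)^{2d}\ge e^{-2}\theta^2.$$
Consequently,
$$U=E_{\mathcal I}\sum_{a,b\in\mathcal I,\ a<b}\pi_{ab}^{-1}\,u_a^\top XX^\top u_b.$$
We have $n_a\le s$ and $E_{\mathcal I}\sum_{b\in\mathcal I}n_b\le\theta n$. It follows that
$$\|E(U\mid Y,\omega)\|_2\le\lambda e^2\theta^{-2}\,E_{\mathcal I}\Big(s\sum_{b\in\mathcal I}n_b\Big)^{1/2}\le\lambda e^2(d+1)^{3/2}\sqrt{sn}.$$

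Since $2e^2<15$, the smallest of the three bounds is at most $\lambda n\Lambda/2$. $\blacksquare$

**Lemma 3.** *Let $K$ be any symmetric matrix of zeros and ones with $cn^2$ ones, and let $\tau=\Delta/p$. If $p\to\infty$ and $h_n=n\Delta\sqrt{c/(2p)}\to h\in(0,\infty)$, then under $Q_I$,*
$$\log\frac{dQ_{I+\tau K}}{dQ_I}=hW_K-\frac{h^2}2+o_P(1).$$

*Proof.* Let $x_i$ be the eigenvalues of $\tau K$. Then $p\sum_ix_i^2=p\tau^2cn^2=2h_n^2$, so $\max_i|x_i|\to0$. After diagonalizing $K$, the log likelihood ratio is
$$\frac12\sum_i\Big\{\frac{x_i}{1+x_i}\chi_i-p\log(1+x_i)\Big\},$$
where the $\chi_i$ are independent $\chi^2_p$ variables. Its mean is $-(p/4)\sum_ix_i^2\,(1+o(1))\to-h^2/2$. Its centered part differs from $\frac12\sum_ix_i(\chi_i-p)=h_nW_K$ by a variable with variance $O(p\sum_ix_i^4)=o(1)$. $\blacksquare$

In particular, $Q_{I+\tau K}$ is contiguous to $Q_I$.

### 6.2 Proof of Theorem 2

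(1) We first show that
$$\mathrm{TV}(\bar P_\Delta,Q_{I+\tau J})\le n\tau/2.\tag{6.1}$$
Both laws arise from rotation invariant priors on $\mu$. Their likelihood ratios to $Q_I$ therefore depend only on $n\|\bar X\|^2$. This statistic is noncentral chi-square with $p$ degrees of freedom. Its noncentrality is $\eta=n\tau p$ under the first law, and the random quantity $\eta'=n\tau\chi_p^2$ under the second.

Let $f_m$ be the central $\chi_m^2$ density. The noncentral density is a Poisson mixture of the $f_{p+2j}$. Its derivative in the noncentrality is the same mixture of the functions $(f_{p+2j+2}-f_{p+2j})/2$. Moreover,
$$\int|f_{m+2}-f_m|=E|\chi_m^2/m-1|\le\sqrt{2/m}.$$
Thus the total variation distance is at most $E|\eta-\eta'|/(2\sqrt{2p})\le n\tau/2$, which proves (6.1).

Next, for $0\le t\le1$, put
$$\Gamma_t=I+\tau K+t\tau(J-K).$$
The entries of $K+t(J-K)$ lie in $[0,1]$, so its operator norm is at most $n$. Since $n\tau\le1/2$, the matrix $\Gamma_t-I/2$ is positive semidefinite.

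Fix a function $\varphi(Y,\omega)\in[0,1]$, and let $g(t)$ be its expectation under $Q_{\Gamma_t}$. For small $\epsilon$, data with law $Q_{\Gamma_{t+\epsilon}}$ can be generated as
$$X=X'+X''/\sqrt2,\qquad X'\sim Q_{\Gamma_t-I/2},\qquad X''\sim Q_{I+2\epsilon\tau(J-K)},$$
with $X'$ and $X''$ independent. The matrix $J-K$ has zero diagonal. Hence the derivative at $\epsilon=0$ of the log density of $X''$ is $2\tau U(X'')$, where $U$ is the statistic of Lemma 2. Differentiating the Gaussian integral gives
$$g'(t)=2\tau E\{\varphi\,U(X'')\},\qquad X''\sim Q_I.$$

Now regard $(\omega,X')$ as the public randomness. A machine that holds rows of $X''$ can compute the same rows of $X$. So $Y$ is the transcript of a $B$-bit protocol for $X''$, with the same layout. Since $EU(X'')=0$, Lemma 2 gives
$$|g'(t)|=2\tau\big|E\{(\varphi-\tfrac12)\,E(U(X'')\mid Y,\omega,X')\}\big|\le0.6\,n\tau\Lambda\sqrt B.$$
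Integrating over $t\in[0,1]$ and adding (6.1) proves part (1).

(2) We have $n\Delta/p=h_n\sqrt{2/(cp)}$. By (A1) and (A2), this tends to zero, and so does the bound in part (1). The average power of $\varphi$ thus differs by $o(1)$ from its power against $Q_{I+\tau K}$.

By Lemma 3, the log likelihood ratio of this alternative converges to $N(-h^2/2,h^2)$ under $Q_I$. The Neyman–Pearson lemma and contiguity bound the limiting power by $\Phi(h-z_{1-\alpha})$. $\blacksquare$

### 6.3 Proof of Theorem 1

Kernel (S) is unchanged by rotations and by a common rescaling. Kernel (H) is unchanged by all nonsingular linear maps. In either case we may take $\Sigma=I_p$. The joint law of the $V_l$ is then the same for all $\mu$ with $\|\mu\|^2=\Delta$, so it equals their law under $\bar P_\Delta$.

*Null distribution.* For distinct $i,j\in S_l$, let $\zeta=E(\kappa^l_{ij}-X_i^\top X_j)^2$ under $Q_I$. This does not depend on $i,j,l$. We claim that $\zeta=o(p)$.

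For (S), norms and directions are independent, and the squared inner product of two independent directions has mean $1/p$. Hence
$$\zeta=p^{-1}E(p-\|X_1\|\|X_2\|)^2=2\,\mathrm{var}(\|X_1\|)\le2,$$
by the Gaussian Poincaré inequality.

For (H), let $G$ be the $s\times p$ data matrix of one machine. Its singular value decomposition gives
$$\|sG(G^\top G)^{-1}G^\top-GG^\top\|_F^2=\|sI_p-G^\top G\|_F^2.$$
The right side has mean $sp(p+1)$. By exchangeability of the rows, $\zeta\le p(p+1)/(s-1)=o(p)$. This proves the claim.

Let $\epsilon_{ij}$ be the average of $\kappa^l_{ij}-X_i^\top X_j$ over $l\in M_i\cap M_j$. Then $E\epsilon_{ij}^2\le\zeta$, and
$$V-W_A=\frac2{\sqrt{2p}\,\|A\|_F}\sum_{i<j}A_{ij}\epsilon_{ij}.$$
Replacing $X_i$ by $-X_i$ preserves $Q_I$. It reverses the sign of every off-diagonal kernel entry with index $i$ and leaves the others unchanged. Terms belonging to different unordered pairs are therefore orthogonal, and
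$$E(V-W_A)^2\le\zeta/p\to0.$$
The same orthogonality gives $\sum_lEV_l^2\le E(\kappa^l_{ij})^2/p=1+o(1)$. So the event $O$ that some machine overflows has probability $O(p^{-2})$. Outside $O$, we have $|\widetilde V-V|\le1/(2p)$. Thus both $V$ and $\widetilde V$ equal $W_A+o_P(1)$, which proves the null limits.

*Alternative distribution.* Since $A$ vanishes wherever $K$ does, $\mathrm{cov}(W_A,W_K)=\mathcal E_A/\sqrt c$. We may pass to subsequences along which this covariance converges. By Lemma 3 and Le Cam's third lemma, under $Q_{I+\tau K}$,
$$\widetilde V-h_n\mathcal E_A/\sqrt c\xrightarrow{d}N(0,1),\qquad P(O)\to0.$$
Both $\widetilde V$ and $O$ are determined by a transcript of $O(k\log(kp))$ bits. Theorem 2(1) transfers these two statements to $\bar P_\Delta$. Since $h_n/\sqrt c=n\Delta/\sqrt{2p}$, the result follows for $\widetilde V$, and then for $V$. $\blacksquare$

### 6.4 Proof of Proposition 1

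The machines first apply a common uniformly random rotation to the observations. For any $\mu$ with $\|\mu\|^2=\Delta$, the rotated data have law $\bar P_\Delta$.

The machines send the rounded statistic $\widetilde V$ with kernel (S) and $A=K-I_n$. By Section 6.3, $\widetilde V=W_K+o_P(1)$ under $Q_I$, because $\mathrm{cov}(W_A,W_K)\to1$.

Let $\rho=\min(1,2^{-k}\beta)$ and $m=\lfloor\rho p\rfloor$. For each chunk $a$, one machine holding it also sends the signs $\varepsilon_{a1},\dots,\varepsilon_{am}$ of the first $m$ coordinates of the chunk sum. Since $N\le2^k-1$, the total number of bits is at most $\beta p$ for large $n$. Define
$$R=\Big\{\frac2{m(1-c)n^2}\Big\}^{1/2}\sum_{j=1}^m\ \sum_{\substack{a<b\\ \text{nonadjacent}}}\sqrt{n_an_b}\,\varepsilon_{aj}\varepsilon_{bj}.$$
A standard normal variable has mean absolute value $\sqrt{2/\pi}$. Hence, under $Q_I$,
$$\mathrm{var}(R)=1,\qquad\mathrm{cov}(R,W_K)=0,\qquad\mathrm{cov}(R,W_{J-K})=\frac2\pi\sqrt{\frac mp}\to\varrho:=\frac{2\sqrt\rho}\pi.$$
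These statistics are sums over independent coordinates with bounded standardized fourth moments, so they are jointly asymptotically normal. Also, $W_J=\sqrt c\,W_K+\sqrt{1-c}\,W_{J-K}$, and the two terms are uncorrelated.

Put $\mathcal E^2=c_0+(1-c_0)\varrho^2$. The statistic
$$\big(\sqrt{c_0}\,\widetilde V+\sqrt{1-c_0}\,\varrho R\big)/\mathcal E$$
is asymptotically standard normal, with limiting correlation $\mathcal E$ with $W_J$. Apply Lemma 3 with $J$ in place of $K$, Le Cam's third lemma, and (6.1). Under $\bar P_\Delta$, the statistic is then asymptotically normal with variance one and mean $\mathcal E\lim n\Delta/\sqrt{2p}$. $\blacksquare$

### 6.5 Proofs of Theorem 3 and Corollary 1

Let $M,M'\sim\nu$ be independent, and put $w=|M\cap M'|$. Then $Ew=k(r/k)^2=r^2/k$, and
$$c(\nu)=Ew-E(w-1)_+.$$
For $l\ne l'$, define $g_{ll'}=E\big[|M|^{-1/2}1\{l,l'\in M\}\big]$. We have
$$E(w-1)_+\ \ge\ E\frac{w(w-1)}{\sqrt{|M||M'|}}=\sum_{l\ne l'}g_{ll'}^2\ \ge\ \frac{\{E\,|M|^{1/2}(|M|-1)\}^2}{k(k-1)}\ \ge\ \frac{r(r-1)^2}{k(k-1)}.$$
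The first inequality uses $w\le\sqrt{|M||M'|}$. The second is the Cauchy–Schwarz inequality. The third uses $E|M|=r$ and the strict convexity of $x^{1/2}(x-1)$. This proves (3.1).

Equality holds exactly when all three inequalities are equalities.

- Equality in the third means that $|M|=r$ almost surely, so $r\ge2$ is an integer.
- Equality in the first then means that two sets in the support of $\nu$ coincide whenever they share two points.
- Equality in the second means that all $g_{ll'}$ have the same positive value.

Together, these say that each pair of points lies in exactly one set of the support, and that these sets have equal probability. This is the uniform distribution on a Steiner system, which proves Theorem 3.

For Corollary 1, take any sequence of layouts with $ks/n\to r$. Every subsequence has a further subsequence along which the empirical distributions converge to some $\nu\in\mathcal D(k,r)$. Along it, (A1) holds with $h=\delta\sqrt{c(\nu)}$, and (A2) holds by case (a). Theorem 2 gives the upper bound on power.

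Conversely, let $\nu$ attain $c^*(k,r)$. Store $\lfloor n\nu(M)\rfloor$ observations on each set $M$ of machines, and put the remaining $O(1)$ observations on machine 1. Then equalize the loads by adding $O(1)$ copies. The coverage tends to $c^*(k,r)$. Theorem 1 with $A=K-I_n$ attains the bound with $O(\log p)$ bits.

Part (1) now follows from Theorem 3. For part (2), let $k=q^2+q+1$ and $r\le q+1$, and suppose that $c(\nu)=1$. Every set $M$ in the support meets an independent draw from $\nu$ almost surely. The union bound gives $1\le|M|r/k$, so
$$|M|\ge\frac k{q+1}>q.$$
Hence $r=E|M|\ge q+1$, and so $r=q+1$. At this value the right side of (3.1) equals one. By Theorem 3, $c(\nu)=1$ holds precisely when $\nu$ is uniform on a projective plane of order $q$. $\blacksquare$

## References

Acharya, J., Canonne, C. L., Tyagi, H., 2020. Distributed signal detection under communication constraints. Conference on Learning Theory.

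Blom, G., 1976. Some properties of incomplete U-statistics. Biometrika 63, 573–580.

Bruck, R. H., Ryser, H. J., 1949. The nonexistence of certain finite projective planes. Canadian Journal of Mathematics 1, 88–93.

Canonne, C. L., Nimitt, 2026. Distributed Gaussian mean testing under communication constraints: messages, samples, and coins. arXiv:2605.29426.

Chakrabarti, A., Regev, O., 2012. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing 41, 1299–1317.

Du, B., Zhao, J., 2021. Hypothesis testing of one-sample mean vector in distributed frameworks. arXiv:2110.02588.

Füredi, Z., 1990. Covering pairs by $q^2+q+1$ sets. Journal of Combinatorial Theory, Series A 54, 248–271.

Grolmusz, V., 1994. The BNS lower bound for multi-party protocols is nearly optimal. Information and Computation 112, 51–54.

Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O., 2019. Communication complexity of estimating correlations. arXiv:1901.09100.

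Hall, J., Horsley, D., Stinson, D. R., 2023. Bounds on data limits for all-to-all comparison from combinatorial designs. arXiv:2309.00213.

Hall, J. L., Kelly, W., Tian, Y.-C., 2023. Optimal data distribution for big-data all-to-all comparison using finite projective and affine planes. arXiv:2308.15000.

Lee, A. J., 1982. On incomplete U-statistics having minimum variance. Australian Journal of Statistics 24, 275–282.

Ordentlich, O., Polyanskiy, Y., 2024. Optimal quantization for matrix multiplication. arXiv:2410.13780.

Szabó, B., Vuursteen, L., van Zanten, H., 2022. Optimal distributed composite testing in high-dimensional Gaussian models with 1-bit communication. IEEE Transactions on Information Theory. arXiv:2012.04957.

Szabó, B., Vuursteen, L., van Zanten, H., 2023a. Optimal high-dimensional and nonparametric distributed testing under communication constraints. The Annals of Statistics. arXiv:2202.00968.

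Szabó, B., van der Vaart, A., Vuursteen, L., van Zanten, H., 2023b. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.

Wang, L., Peng, B., Li, R., 2015. A high-dimensional nonparametric multivariate test for mean vector. Journal of the American Statistical Association 110, 1658–1669.
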